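\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\X{{\mathcal X}}
\def\K{{\mathcal K}}
\def\D{{\mathcal D}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Almost sure conjugate phase retrieval]{Almost sure conjugate phase
retrieval above the Nyquist density for Gaussian shift-invariant and
bandlimited signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider complex signals in a Gaussian shift-invariant space with step
$\beta$, and complex signals bandlimited to $[-\pi/\beta,\pi/\beta]$. The known
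theorems that recover such a signal, up to a unimodular constant and
conjugation, from samples of $|f|$ and $|f'|$ require twice the Nyquist density
$\beta^{-1}$. We prove that on every separated set of lower Beurling density
greater than $\beta^{-1}$, these samples determine almost every signal among all
signals of polynomial growth in the space. Here the coefficients may have any
law under which $(c_k)_{|k|\le R}$ has a density bounded by $e^{o(R^2)}$. Among
competitors with a given polynomial bound, the recovery is H\"older stable on
compact intervals, with a constant that depends on the signal. The same holds
for $\R^m$-valued signals, up to an orthogonal matrix, from samples of
$|f|,\ldots,|f^{(m-1)}|$. For no $m$ can the constant $\beta^{-1}$ be lowered.
\end{abstract}

\maketitle

\section{Introduction}

A shift-invariant space models signals of the form
\[
f=\sum_{k\in\Z}c_k\,\phi(\cdot-\beta k),
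\]
which carry one coefficient per interval of length $\beta$ \cite{AG01}. Two basic
generators are the function $\sin(\pi x/\beta)/(\pi x/\beta)$, which gives the
bandlimited signals, and the Gaussian $e^{-\lambda x^2}$. For both, the values of
$f$ on a separated set $\Gamma$ determine $f$ stably as soon as the lower
Beurling density $D^-(\Gamma)$ exceeds the \emph{Nyquist density} $\beta^{-1}$
\cite{Beurling,GRS18}.

In phase retrieval only the magnitudes of the samples are available. A real
signal is determined up to sign by its magnitudes above twice the Nyquist
density. This was proved by Thakur for bandlimited signals \cite{Thakur}, by
Gr\"ochenig for the Gaussian \cite{Gro20}, and by Romero for totally positive
generators of Gaussian type \cite{Romero}. For complex signals, $|f|$ is not
enough, even on the whole line. Pohl, Yang and Boche recover complex bandlimited
signals from structured measurements at four times the Nyquist rate \cite{PYB}.

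Another possibility is to use the \emph{phaseless Hermite samples} $|f(\gamma)|$
and $|f'(\gamma)|$, $\gamma\in\Gamma$. One then asks for \emph{conjugate phase
retrieval}, that is, for recovery up to a unimodular constant and conjugation.
Building on McDonald's theorem for the whole line \cite{McDonald}, Lai, Littmann
and Weber solved this problem in the Paley--Wiener space when $\Gamma$ is a
sampling set for twice the bandwidth \cite{LLW}. Chen and Cheng solved it in the
Gaussian space when $D^-(\Gamma)>2\beta^{-1}$ and $\{kc_k\}$ is bounded
\cite{CC}. Conjugate phase retrieval is the case $m=2$ of the recovery of
$\R^m$-valued signals up to an orthogonal matrix \cite{CCS}.

The factor $2$ in these results comes from sampling $|f|^2$, which has twice as
many degrees of freedom as a real signal. In general it cannot be avoided if
every signal is to be recovered, see \cite{Gro20} and Remark~\ref{every.rem}. In
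finite dimensions, however, it disappears once a null set of signals is
discarded. Almost every vector in $\C^d$ is determined by $2d$ generic
magnitudes, and fewer never suffice \cite{BCE,HRWX,Xu}. In shift-invariant
spaces, the results of this kind that we know of need more than two magnitudes
per complex coefficient. A residual set of bandlimited signals is recovered from
three structured convolutions at the Nyquist rate \cite{LLW}, and certain causal
signals are recovered with probability one from random samples of density three
\cite{LS}.

In this paper we remove the factor $2$ for almost every signal, in both spaces
and for every $m$. Theorem~\ref{main.thm} states that if $\Gamma$ is any separated
set with
\[
D^-(\Gamma)>\beta^{-1},
\]
then a random $\R^m$-valued signal whose coefficients satisfy
Definition~\ref{nondeg.def} is almost surely determined, up to an orthogonal
matrix, by $|f^{(j)}(\gamma)|$, $\gamma\in\Gamma$, $0\le j<m$. This is the density
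condition of linear sampling, and the number of magnitudes per real coefficient
can be arbitrarily close to one. The set $\Gamma$ is fixed and need not be
generic. The competing signals are arbitrary elements of the space. The theorem
also gives a local H\"older estimate at almost every signal, whereas no uniform
stability is possible in infinite dimensions \cite{CCD}.
Theorem~\ref{sharp.thm} shows that $\beta^{-1}$ cannot be replaced by a smaller
constant.

Below the density $2\beta^{-1}$ one cannot begin by interpolating $|f|^2$, so the
proof takes a different route. Let $\beta=1$, and let $f$ and $g$ have the same
samples. As is usual in phase retrieval \cite{CEHV}, we study the low rank kernel
$\langle f(x),f(y)\rangle-\langle g(x),g(y)\rangle$. Suppose that its rank is
$2p-1$ or $2p$. Then $p$ components of $f$ can be read off from the kernel. The
kernel, in turn, is determined up to finitely many choices by $p$ derivatives on
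the diagonal. These derivatives vanish on $\Gamma$, which leaves them
$p(2-D^-(\Gamma))<p$ degrees of freedom per unit length. This is too few to
describe $p$ components of a typical signal.

The main work is to turn this count into a volume estimate that survives
truncation to an interval of length $R$. We do so with an auxiliary polynomial
and the Schwarz lemma, a method borrowed from transcendence theory \cite{Lang}.
We also use pivots of maximal volume, as in \cite{GT}. A finite-dimensional loss
is played off against a faster truncation error in \cite{DGLT} as well, for a
different phase retrieval problem.

Section~\ref{main.sec} states the main theorem and reduces it to a deterministic
proposition. Section~\ref{kernel.sec} contains the finite-dimensional tools. The
deterministic proposition is proved for the Gaussian in Section~\ref{gauss.sec}
and for bandlimited signals in Section~\ref{band.sec}. Section~\ref{sharp.sec}
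treats sharpness. The tools of Section~\ref{kernel.sec} are proved in
Appendices~\ref{diag.app}--\ref{vol.app}.

\smallskip
{\bf Notation}: $|\cdot|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$
is the bilinear extension of the inner product of $\R^m$. For a matrix,
$\|\cdot\|$ is the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the
singular values, continued by zeros. Outer Lebesgue measure is denoted by $\vol$,
and the length of an interval $I$ by $|I|$. The letter $R$ denotes a large
integer. The letter $C$ denotes constants that may change from line to line and
do not depend on $R$. A set is \emph{separated} if the distances between its
points are bounded below, and
\[
D^-(\Gamma)=\liminf_{r\to\infty}\ \inf_{x\in\R}
\frac{\#(\Gamma\cap[x-r,x+r])}{2r}.
\]

\section{Phaseless Hermite sampling of almost every signal}\label{main.sec}

Fix $m\ge1$ and $\beta>0$. Throughout, $V=\bigcup_{\kappa\ge1}V(\kappa)$ is one of
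the following two spaces of $\R^m$-valued signals on $\R$.
\begin{itemize}
\item \emph{Gaussian case.} For a fixed $\lambda>0$, $V(\kappa)$ consists of the
signals $f=\sum_k c_ke^{-\lambda(\cdot-\beta k)^2}$ with $c_k\in\R^m$ and
$|c_k|\le\kappa(1+|k|)^\kappa$. We put $\nu=2$.
\item \emph{Bandlimited case.} $V(\kappa)$ consists of the signals that extend to
entire functions of exponential type at most $\pi/\beta$ and satisfy
$|f(\beta x)|\le\kappa(1+|x|)^\kappa$ on $\R$. We put $c_k=f(\beta k)$ and $\nu=1$.
\end{itemize}
For $m=2$ we identify $\R^2$ with $\C$. The orthogonal group $O(2)$ then consists
of the maps $z\mapsto\alpha z$ and $z\mapsto\alpha\bar z$ with $|\alpha|=1$.

\begin{definition}\label{nondeg.def}
A random signal in $V$ is \emph{nondegenerate} if, for every $R$, the vector
$(c_k)_{|k|\le R}$ has a Lebesgue density, and the supremum of this density is at
most $e^{o(R^2)}$ as $R\to\infty$.
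\end{definition}

For example, the $c_k$ may be independent with densities bounded by
$e^{o(|k|)}$. This includes independent standard Gaussian coefficients. It also
includes $f_0+\sum_k(1+|k|)^{-1}\zeta_k\phi(\cdot-\beta k)$, where $f_0\in V$ is
arbitrary, $\phi$ is the generator, and the $\zeta_k$ are independent and uniform
in a cube. So square integrable signals are covered.

For $f,g\in V$ and $R\le\infty$, put
\[
\Delta_R(f,g)=\max_{0\le j<m}\ \sup_{\gamma\in\Gamma,\ |\gamma|\le R}
\Big||f^{(j)}(\gamma)|^2-|g^{(j)}(\gamma)|^2\Big|.
\]

\begin{thm}\label{main.thm}
Let $\Gamma\subset\R$ be separated with $D^-(\Gamma)>\beta^{-1}$, and let $f$ be a
nondegenerate random signal in $V$.
\begin{enumerate}[{\rm(i)}]
\item Almost surely, every $g\in V$ with
\[
|g^{(j)}(\gamma)|=|f^{(j)}(\gamma)|,\qquad\gamma\in\Gamma,\ 0\le j<m,
\]
equals $Uf$ for some $U\in O(m)$.
\item For each $\kappa$ there is $\alpha=\alpha(V,\Gamma,\kappa)>0$ such that,
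almost surely on the event $f\in V(\kappa)$, the following holds for all $R$
beyond a threshold depending on $f$ and $\kappa$. If $g\in V(\kappa)$ and
$\Delta_R(f,g)\le e^{-R^\nu}$, then
\[
\min_{U\in O(m)}\ \sup_{|x|\le\alpha R}|g(x)-Uf(x)|\le e^{-\alpha R^\nu}.
\]
\end{enumerate}
\end{thm}

Taking $R=\lfloor(\log 1/\Delta_\infty(f,g))^{1/\nu}\rfloor$ in (ii) when
$\Delta_\infty(f,g)$ is small gives the H\"older estimate
\[
\min_{U\in O(m)}\ \sup_{|x|\le T}|g(x)-Uf(x)|
\le C(f,\kappa,T)\,\Delta_\infty(f,g)^{\alpha/2},\qquad g\in V(\kappa).
\]
Thus any signal in $V(\kappa)$ that fits the $O(R)$ samples in $[-R,R]$ closely
enough is an exponentially accurate local reconstruction. We do not address how
to compute such a fit efficiently.

A dilation only changes $\lambda$ and $\alpha$, so \emph{from now on $\beta=1$}.
Define
\[
X_{f,g}(x,y)=\langle f(x),f(y)\rangle-\langle g(x),g(y)\rangle .
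\]
Theorem~\ref{main.thm} rests on the following deterministic statement.

\begin{prop}\label{det.prop}
Let $\Gamma$ be separated with $D^-(\Gamma)>1$, and let $\kappa\ge1$. There are
$\alpha,b>0$ and sets $E_R\subset(\R^m)^{4R+1}$, with $\vol E_R\le e^{-bR^2}$ for
large $R$, such that the following holds for all large $R_0$. Suppose that
$f,g\in V(\kappa)$, that $\Delta_{R_0}(f,g)\le e^{-R_0^\nu}$, and that the
coefficients of $f$ satisfy $(c_k)_{|k|\le2R}\notin E_R$ for all
$R\in[\alpha R_0,R_0]$. Then
\[
|X_{f,g}(x,y)|\le e^{-\alpha R_0^\nu},\qquad |x|,|y|\le\alpha R_0 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{main.thm}]
We may take the $E_R$ to be Borel sets. The probability that
$(c_k)_{|k|\le2R}\in E_R$ is at most $e^{o(R^2)-bR^2}$. By the Borel--Cantelli
lemma, almost surely this happens for only finitely many $R$. Almost surely the
$c_k$ also span $\R^m$. Then so do the values of $f$, and we fix points for which
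$\mathbf f=(f(x_1),\ldots,f(x_m))$ is invertible.

Let $g$ be as in (ii), put $\mathbf g=(g(x_1),\ldots,g(x_m))$, and let
$\delta=e^{-\alpha R^\nu}$ with the $\alpha$ of Proposition~\ref{det.prop}. That
proposition gives $\mathbf g^T\mathbf g=\mathbf f^T\mathbf f+O(\delta)$. The matrix
square root is smooth near $\mathbf f^T\mathbf f$, so the polar decomposition
gives $\mathbf g=U\mathbf f+O(\delta)$ with $U\in O(m)$. For $|x|\le\alpha R$,
\[
\mathbf f^T\big(U^Tg(x)-f(x)\big)
=\mathbf g^Tg(x)-\mathbf f^Tf(x)+O(\delta|g(x)|)=O(\delta R^\kappa).
\]
This proves (ii), with $\alpha$ halved. For (i), take an integer $\kappa$ with
$f,g\in V(\kappa)$, let $R\to\infty$ in (ii), and use the compactness of $O(m)$.
\end{proof}

Both proofs of Proposition~\ref{det.prop} complete $\Gamma$ to a set of density
greater than $2$. Fix $\theta,\epsilon>0$ with $2-D^-(\Gamma)<\theta<1-\epsilon$.
Moving each point of $\theta^{-1}\Z$ by at most $1/4$, we obtain a set $\Lambda$
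disjoint from $\Gamma$ such that
\begin{equation}\label{Z.eq}
Z=\Gamma\cup\Lambda\ \text{is separated},\qquad D^-(Z)>2,\qquad
\#(\Lambda\cap I)\le\theta|I|+2
\end{equation}
for every interval $I$.

\section{Low rank kernels and their derivatives on the diagonal}\label{kernel.sec}

Let $1\le p\le m$ and $N\ge2p$. Denote by $\mathcal S_N$ the space of complex
symmetric $N\times N$ matrices, and by $\X$ the variety of those of rank at most
$2p$. We identify a matrix with the polynomial
$X(z,w)=\sum_{0\le k,l<N}X_{kl}z^kw^l$, and put
\[
\Phi X=\big(\partial_z^j\partial_w^jX(z,z)\big)_{0\le j<p},\qquad
Y=\Phi(\mathcal S_N).
\]
The first lemma shows that on $\X$, the tuple $\Phi X$ controls $X$, with little
loss near the diagonal.

\begin{lem}\label{diag.lem}
There is $C=C(p)$ such that for all $X\in\X$, $z_0,h\in\C$ and $\rho>0$,
\[
|X(z_0,z_0+h)|\le(CN)^{2p}e^{CN|h|/\rho}\,
\max_{j<p}\ \rho^{2j}\sup_{|z-z_0|\le\rho}|(\Phi X)_j(z)|.
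\]
\end{lem}

The second lemma recovers components of a signal from a few columns of the
kernel.

\begin{lem}\label{range.lem}
Let $F,G$ be real $n\times m$ matrices of norm at most $B$, and let
$X=FF^T-GG^T$ have singular values $\sigma_i$. Suppose that $\sigma_r>0$, and put
$p=\lceil r/2\rceil$. Then there are a real $p\times m$ matrix $\Theta$ with
orthonormal rows, indices $l_1,\ldots,l_{2m}$, and a real $p\times2m$ matrix $M$
with $\|M\|\le\sqrt{2mn}\,B/\sigma_r$, such that the rows $F_k\in\R^m$ of $F$
satisfy
\[
\big|\Theta F_k-M(X_{kl_1},\ldots,X_{kl_{2m}})^T\big|
\le2B(\sigma_{r+1}/\sigma_r)^{1/4},\qquad 1\le k\le n.
\]
\end{lem}

The next proposition is the quantitative form of the count in the introduction.

\begin{prop}\label{vol.prop}
For $m,K\ge1$ and $0<\epsilon<1$ there is $c\in(0,1)$ with the following
property. Let $S_1,\ldots,S_J$ be disjoint sets of integers whose union $S$ has
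$n$ elements, and let $A,\eta>0$ satisfy
\[
N\le Kn,\qquad 1\le J\le cn,\qquad n\le A\le\eta^{-c}.
\]
Let $\|\cdot\|$ be a norm on $Y$, let $\K\subset Y$ be absolutely convex, let
$Y_0\subset Y$ be a subspace of codimension at most $(1-\epsilon)pn$, and let
$\xi_k:\mathcal S_N\to\C^{4m}$, $k\in S$, be linear maps. Assume that
\begin{enumerate}[{\rm(a)}]
\item $\|P\|\le A$ for $P\in\K$, and $\|P\|\le\eta$ for $P\in\K\cap Y_0$;
\item $|\xi_k(X)|\le A\|\Phi X\|$ for $X\in\X$ and $k\in S$.
\end{enumerate}
Let $E$ be the set of all $(c_k)_{k\in S}$ with $c_k\in\R^m$, $|c_k|\le A$, for
which there exist $X\in\X$ with $\Phi X\in\K$, real $p\times m$ matrices
$\Theta_i$ with orthonormal rows, and complex $p\times4m$ matrices $M_i$ with
$\|M_i\|\le A$, such that
\begin{equation}\label{fit.eq}
|\Theta_ic_k-M_i\xi_k(X)|\le\eta,\qquad k\in S_i,\ 1\le i\le J.
\end{equation}
Then $\vol E\le\eta^{cn}$.
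\end{prop}

It is essential that $c$ does not depend on the dimension $n$.

\section{Signals in a shift-invariant space with Gaussian generator}\label{gauss.sec}

In this section we prove Proposition~\ref{det.prop} in the Gaussian case. Put
$\phi(x)=e^{-\lambda x^2}$ and $N=2R+1$, and index matrices by $|k|,|l|\le R$. For
a complex symmetric matrix $X$, $x\in\R$ and $j<p$, define
\begin{gather*}
X^x=\big(X_{kl}\phi(x-k)\phi(x-l)\big)_{k,l},\qquad
Q_j(x)=\sum_{k,l}X_{kl}\,\phi^{(j)}(x-k)\,\phi^{(j)}(x-l),\\
t_{j,s}(x)=\sum_{k+l=s}(kl)^jX^x_{kl},\qquad
[X]_x=\max_{j<p,\ |s|\le2R}|t_{j,s}(x)|.
\end{gather*}
Note that $t_{j,s}(x)=t_{j,s}(0)e^{-2\lambda x^2+2\lambda sx}$.

To use Section~\ref{kernel.sec}, we identify $X$ with the polynomial
$\sum X^0_{kl}z^{k+R}w^{l+R}$. This identification is linear and preserves the
rank. The coefficients of $(\Phi X)_j$ are
\[
\sum_{k+l=s}X^0_{kl}\prod_{i=0}^{j-1}\big(kl+(R-i)s+(R-i)^2\big),
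\]
and the product is a monic polynomial of degree $j$ in $kl$. Hence $\Phi X$ and
the numbers $t_{j,s}(0)$ determine each other linearly, and $[X]_x$ is a norm on
$Y$. Apply Lemma~\ref{diag.lem} to the polynomial with coefficient matrix $X^x$,
with $\rho=1$ and with $z_0$ and $z_0+h$ on the unit circle. This gives
\begin{equation}\label{proper.eq}
\max_{k,l}|X^x_{kl}|\le C^R[X]_x,\qquad X\in\X .
\end{equation}

Write $\phi^{(j)}=H_j\phi$, where $H_j(x)=(-2\lambda x)^j+\cdots$. The polynomial
$H_j(x-k)H_j(x-l)$ is symmetric in $k,l$ and has degree $j$ in each. It therefore
has total degree at most $j$ as a polynomial in $k+l$ and $kl$. Consequently
\begin{equation}\label{triang.eq}
Q_j(x)=(2\lambda)^{2j}\sum_st_{j,s}(x)+\sum_{i<j}\sum_sq_{j,i}(x,s)\,t_{i,s}(x)
\end{equation}
with fixed polynomials $q_{j,i}$. In particular, $Q_j$ is a linear function of
$\Phi X$.

We need a local and weighted form of the Gaussian sampling theorem. Fix a
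rational $\delta>0$ with $D^-(Z)>2+\delta/\lambda$.

\begin{lem}\label{gauss.lem}
Let $w$ be a real quadratic polynomial with leading coefficient $\delta$, and let
$[u,v]\subset[-R,R]$. For every complex symmetric $X$,
\[
\max_{x\in[u,v]}[X]_xe^{-w(x)}\le R^C\Big(\max_{x\in\{u,v\}}[X]_xe^{-w(x)}
+\max_{j<p}\ \max_{z\in Z\cap[u,v]}|Q_j(z)|e^{-w(z)}\Big),
\]
where $C$ does not depend on $w,u,v$ or $X$.
\end{lem}

\begin{proof}
Fix $j$ and put $\lambda'=2\lambda+\delta$. Then
$t_{j,s}(x)e^{-w(x)}=a_se^{-\lambda'(x-x_s)^2}$, where the $x_s$ form an
arithmetic progression of density $2+\delta/\lambda<D^-(Z)$. By
\cite[Theorems 1.2 and 3.1]{GRS18},
\[
\sup_s|a_s|\le C\sup_{z\in Z}\Big|\sum_sa_se^{-\lambda'(z-x_s)^2}\Big|
\]
for all bounded sequences $(a_s)$. The optimal lower sampling bound is a
continuous periodic function of the offset of the progression, so $C$ can be
taken independent of the offset.

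Let $e_0$ be the first maximum on the right-hand side of the lemma. A term with
$x_s\notin[u,v]$ is at most $e_0$ in modulus on $[u,v]$. A term with
$x_s\in[u,v]$ is at most $e_0$ in modulus off $[u,v]$. Applying the sampling
inequality to the sum of the terms of the second kind, we get
\[
\max_s\max_{[u,v]}|t_{j,s}|e^{-w}
\le C\Big(Re_0+\max_{Z\cap[u,v]}\Big|\sum_st_{j,s}\Big|e^{-w}\Big).
\]
The lemma follows from \eqref{triang.eq} by induction on $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{det.prop} in the Gaussian case]
Call a sequence of sets $E_R\subset(\R^m)^{4R+1}$ \emph{thin} if
$\vol E_R\le e^{-R^2}$ for large $R$. We construct a countable family of thin
sequences with the following property.
\begin{quote}
$(*)$ Let $(f,g,R)$ run through a sequence with $f,g\in V(\kappa)$, $R\to\infty$,
$\Delta_R(f,g)\le e^{-R^2}$, and $|X_{f,g}(x,y)|\ge e^{-o(R^2)}$ for some
$x,y=o(R)$. Then some member of the family satisfies $(c_k)_{|k|\le2R}\in E_R$
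along a subsequence.
\end{quote}
This suffices. Indeed, suppose that for every $i$ the proposition failed for some
$R_0\ge i$, with $\alpha=1/i$ and with $E_R$ the union of the first $i$ members.
The resulting triples $(f,g,R_0)$ would contradict $(*)$.

Fix a sequence as in $(*)$. Let $c_k'$ be the coefficients of $g$, and put
\[
X=\big(\langle c_k,c_l\rangle-\langle c'_k,c'_l\rangle\big)_{|k|,|l|\le R}.
\]
Dropping the coefficients with $|k|>R$ changes $f$, $g$ and their derivatives of
order less than $m$ by at most $R^Ce^{-\lambda R^2/4}$ on $[-R/2,R/2]$. So with
$b_0=\min(\lambda/5,1/2)$,
\begin{equation}\label{data.eq}
|Q_j(\gamma)|\le e^{-b_0R^2},\qquad\gamma\in\Gamma\cap[-R/2,R/2],\ j<m .
\end{equation}

\smallskip\noindent\textbf{Step 1: Limits of the singular values.}
For $|x|,|x'|\le R$ we have $X^{x'}=DX^xD$, where $D$ is diagonal and
$\|D^{\pm1}\|\le e^{4\lambda R|x-x'|}$. Hence the functions
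\[
x\mapsto\max\big(R^{-2}\log\sigma_i(X^{Rx}),\,-1\big),\qquad
|x|\le1,\ 1\le i\le2m+1,
\]
are $8\lambda$-Lipschitz. They are also at most $o(1)$. Along a subsequence they
converge uniformly to functions $0\ge s_1\ge\cdots\ge s_{2m+1}=-1$.

For $|k|\le R$ and $x=o(R)$ we have $\phi(x-k)\le\phi(k)e^{o(R^2)}$. The lower
bound on $X_{f,g}$ in $(*)$ therefore gives $s_1(0)=0$. Moreover $\sigma_1(X^x)$
agrees with $\max|X^x_{kl}|$ up to a factor $N$, and
$\log\max|X^x_{kl}|+2\lambda x^2$ is a maximum of affine functions. So
$s_1(x)+2\lambda x^2$ is convex.

Let $W\subset(-1/2,1/2)$ be an open interval containing $0$ on which $s_1>-b_0$.
The function $s_1$ has a second order Taylor expansion at almost every point. We
have $s_1''\le\delta$ on a subset of $W$ of positive measure, since otherwise
$s_1$ would be strictly convex on $W$ and could not have a maximum at $0$. Hence,
for some $1\le r\le2m$, the set
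\[
\Sigma=\{x\in W:\ s_1''(x)\le\delta,\ \ s_1(x)=s_r(x)>s_{r+1}(x)\}
\]
has positive measure. Let $x_0\in\Sigma$ be a density point of $\Sigma$, and put
$p=\lceil r/2\rceil$.

\smallskip\noindent\textbf{Step 2: Choice of a window.}
Fix $\theta/(1-\epsilon)<\theta_1<\theta_2<1$. Put $q=s_1''(x_0)/2<\delta$. For
small $h>0$, let $I=[x_0-h,x_0+h]$, $I'=[x_0-\theta_2h,x_0+\theta_2h]$,
$\mu=s_{r+1}(x_0)+9\lambda h$, and
\[
\omega(x)=s_1(x_0)+s_1'(x_0)(x-x_0)+\delta(x-x_0)^2-(\delta-q)\theta_2h^2 .
\]
On $I$ we have $s_1(x)-\omega(x)=(\delta-q)(\theta_2h^2-(x-x_0)^2)+o(h^2)$. So for
$h$ small enough, $I\subset W$, $\vol(\Sigma\cap I')>\theta_1|I|$, and for some
rational $b>0$,
\begin{equation}\label{window.eq}
\omega>s_1\ \text{on }\partial I,\qquad
\omega<s_1-10b\ \text{on }I',\qquad
\omega>\max(\mu,-b_0)\ \text{on }I .
\end{equation}
After a small perturbation, the endpoints of $I$ and $I'$ and the coefficients of
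$\omega$ are rational, and the leading coefficient of $\omega$ is still $\delta$.

Define $X^\circ\in\X$ by letting $(X^\circ)^{Rx_0}$ be the spectral truncation of
$X^{Rx_0}$ to rank $r$. By the relation $X^{x'}=DX^xD$,
\begin{equation}\label{approx.eq}
\sigma_{r+1}(X^{Rx})\le\|(X-X^\circ)^{Rx}\|\le e^{(\mu+o(1))R^2},\qquad x\in I .
\end{equation}

\smallskip\noindent\textbf{Step 3: The data for Proposition \ref{vol.prop}.}
Let $c$ be the constant of that proposition for $K=3/(\theta_1|I|)$. Let $J_0$ be
a large integer, and put
\[
A=e^{(16\lambda+2)R^2/J_0},\qquad \eta=e^{-bR^2}.
\]
Since $c$ and $b$ do not depend on $J_0$, we may assume $A\le\eta^{-c}$. Divide
$I'$ into $J_0$ equal half-open intervals, and let $I_1,\ldots,I_J$ be those that
meet $\Sigma$. Let $x_i$ be the midpoint of $I_i$, and choose a rational $\tau_i$
with $|\tau_i-s_1(x_i)|\le1/J_0$. By the Lipschitz bound,
\begin{equation}\label{sr.eq}
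s_r(x_i)\ge s_1(x_i)-16\lambda/J_0>-1 .
\end{equation}
Put $S_i=\Z\cap RI_i$. Then $n\ge\theta_1|I|R$ for large $R$, and so $N\le Kn$.

For $X'\in\mathcal S_N$, with associated functions $Q_j'$, define
\[
\|\Phi X'\|=\max_{i\le J}\,[X']_{Rx_i}\,e^{-\tau_iR^2}.
\]
Let $\K$ consist of those $\Phi X'$ with $\|\Phi X'\|\le A$ that satisfy
\[
[X']_{Rx}\le e^{R^2\omega(x)}\ \ (x\in\partial I),\qquad
|Q'_j(\gamma)|\le e^{R^2\omega(\gamma/R)}\ \ (\gamma\in\Gamma\cap RI,\ j<p).
\]
Let $Y_0$ be defined by $Q_j'=0$ on $\Lambda\cap RI$ for $j<p$. By \eqref{Z.eq},
its codimension is at most $p(\theta|I|R+2)\le(1-\epsilon)pn$.

Apply Lemma~\ref{gauss.lem} on $RI$ with $w(x)=R^2\omega(x/R)$. Together with
\eqref{window.eq}, it shows that the norm is at most
$R^Ce^{(1/J_0-10b)R^2}\le\eta$ on $\K\cap Y_0$. This is hypothesis (a). Moreover,
\eqref{data.eq}, \eqref{window.eq} and \eqref{approx.eq} show that
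$\Phi X^\circ\in\K$ for large $R$.

\smallskip\noindent\textbf{Step 4: Reading off the coefficients.}
For each $i$, apply Lemma~\ref{range.lem} to the matrices with rows
$\phi(Rx_i-k)c_k$ and $\phi(Rx_i-k)c_k'$, $|k|\le R$. Here $B=R^C$ and
$FF^T-GG^T=X^{Rx_i}$. We obtain $\Theta_i$, indices $l_{i,1},\ldots,l_{i,2m}$ and a
matrix $M$. Put $M_i=e^{\tau_iR^2}M$ and
\[
\xi_k(X')=\frac{e^{-\tau_iR^2}}{\phi(Rx_i-k)}
\Big((X')^{Rx_i}_{k,\,l_{i,a}}\Big)_{1\le a\le2m},\qquad k\in S_i,
\]
and pad both with zeros to length $4m$. For $k\in S_i$ we have
$\phi(Rx_i-k)\ge e^{-\lambda R^2/J_0^2}$, so \eqref{proper.eq} gives hypothesis
(b). By \eqref{sr.eq}, $\|M_i\|\le A$.

By \eqref{window.eq}--\eqref{sr.eq}, the singular values of $X^{Rx_i}$ satisfy
$\sigma_{r+1}/\sigma_r\le e^{-8bR^2}$ when $J_0$ is large. Using \eqref{approx.eq}
once more to pass from $X$ to $X^\circ$, we get
\[
|\Theta_ic_k-M_i\xi_k(X^\circ)|\le AR^Ce^{-2bR^2}+A^3e^{-10bR^2}\le\eta,
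\qquad k\in S_i,
\]
when $J_0$ and then $R$ are large. So $(c_k)_{k\in S}$ lies in the set $E$ of
Proposition~\ref{vol.prop}.

Let $E_R$ consist of the vectors $(c_k)_{|k|\le2R}$ with
$|c_k|\le\kappa(1+|k|)^\kappa$ whose restriction to $S$ lies in $E$ for at least
one of the $N^{2mJ}$ choices of the indices $l_{i,a}$. Then
$\vol E_R\le R^{CR}e^{-cbnR^2}$, so the sequence is thin. It depends only on $p$,
$I$, $\omega$, $b$, $J_0$, the $I_i$ and the $\tau_i$, which form a finite list of
rational data. Only countably many sequences arise in this way, and $(*)$ is
proved.
\end{proof}

\section{Bandlimited signals}\label{band.sec}

In this section we prove Proposition~\ref{det.prop} in the bandlimited case. We
use two classical facts about an entire function $u$ of exponential type at most
$\sigma$ with $|u(x)|\le B(1+|x|)^\kappa$ on $\R$, see \cite{Levin}:
\begin{gather}
|u(z)|\le C_\kappa B(1+|z|)^\kappa e^{\sigma|\Im z|},\label{PL.eq}\\
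\log|u(\zeta)|\le\sigma|\Im\zeta|
+\frac{|\Im\zeta|}{\pi}\int_\R\frac{\log|u(x)|}{|x-\zeta|^2}\,dx,
\qquad\zeta\notin\R.\label{Poisson.eq}
\end{gather}
We also use Beurling's theorem \cite{Beurling}: if $Z$ is separated,
$D^-(Z)>\sigma/\pi$, and $u$ is bounded on $\R$, then
$\sup_\R|u|\le C(Z,\sigma)\sup_Z|u|$.

Fix $0<\delta<1/4$ with $D^-(Z)>2+\delta/\pi$ and $(1+4\delta)\theta<1-\epsilon$.
Put $I=[1-2\delta,2+2\delta]$.

\begin{lem}\label{band.lem}
There is $b\in(0,1/2)$ such that the following holds for large $R$. Let $u$ have
exponential type at most $2\pi$, let $|u(x)|\le R(1+|x|)^{2\kappa}$ on $\R$, and
let $|u|\le e^{-R}$ on $Z\cap RI$. Then
\[
|u(x+iy)|\le e^{-3bR+7|y|},\qquad(1-\delta)R\le x\le(2+\delta)R,\ \ y\in\R .
\]
\end{lem}

\begin{proof}
Let $n=\lfloor\delta^2R/3\rfloor$ and
$\chi(t)=\big(\sin(\delta t/n)/(\delta t/n)\big)^n$. On $\R$ we have
$|\chi(t)|\le\min\big(1,(\delta R/(3|t|))^n\big)$. The function $u\,\chi(\cdot-x)$
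has type at most $2\pi+\delta<7$ and is bounded on $\R$. On $Z$ it is at most
$e^{-R}+R^C3^{-n}$ in modulus. Apply Beurling's theorem and \eqref{PL.eq} to it,
and use $\chi(iy)\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{det.prop} in the bandlimited case]
Let $c$ be the constant of Proposition~\ref{vol.prop} for $K=100$, and put
$\tau=\min(\delta,cb/7)$. We will choose a large integer $J$ and then a large
number $L$. The constants $C$ below do not depend on $J$ or $L$. Put
$\alpha=L^{-4m}$.

Let $f,g\in V(\kappa)$ satisfy $\Delta_{R_0}(f,g)\le e^{-R_0}$, and suppose that
the conclusion of the proposition fails. Write $X=X_{f,g}$, extended to $\C^2$.
By \eqref{PL.eq},
\[
|X(z,w)|\le C(1+|z|)^\kappa(1+|w|)^\kappa e^{\pi|\Im z|+\pi|\Im w|}
\le Ce^{4|z|+4|w|}.
\]

\smallskip\noindent\textbf{Step 1: Choice of a rank and a scale.}
For $1\le i\le2m+1$, let $\rho_i=L^{2i-2}\alpha R_0\le R_0$. Let $\mu_i$ be the
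maximum of $|\det(X(z_a,w_{a'}))_{a,a'\le i}|$ over points in the disc
$|z|\le\rho_i$. We have $\mu_1>e^{-\rho_1}$ by assumption, and $\mu_{2m+1}=0$. So
there is $r\le2m$ such that, with $\rho=\rho_r$,
\[
\mu_r>e^{-\rho},\qquad\mu_{r+1}\le e^{-L^2\rho}.
\]
Put $p=\lceil r/2\rceil$. Let $\mathbf z=(z_a)$ and $\mathbf w=(w_a)$ attain
$\mu_r$, and put
\[
\D(x)=\det\big(X(x+z_a,x+w_{a'})\big)_{a,a'\le r}.
\]
This entire function has type at most $2\pi r$. It satisfies $|\D(0)|>e^{-\rho}$
and $|\D(x)|\le e^{C\rho}(1+|x|)^C$ on $\R$.

On the circle $|\zeta|=\rho$, the function $\log|\D|$ is at most $C\rho$ and has
mean at least $-\rho$. Hence $\log|\D(\zeta)|\ge-C\rho$ at some point of this
circle with $|\Im\zeta|\ge\rho/2$. Inequality \eqref{Poisson.eq} at that point
gives
\[
\int_\R\frac{\log^-|\D(x)|}{\rho^2+x^2}\,dx\le C .
\]
So some power of two $R\in[\sqrt L\,\rho,L\rho]\subset[\alpha R_0,R_0/L]$ satisfies
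$\int_R^{2R}\log^-|\D|\le CR^2/\log L$. Divide $[R,2R)$ into $J$ equal half-open
intervals $I_i$, and put $S_i=\Z\cap I_i$. Each $I_i$ contains a point $x_i$ with
\begin{equation}\label{D.eq}
|\D(x_i)|\ge e^{-CJR/\log L}.
\end{equation}

\smallskip\noindent\textbf{Step 2: A polynomial kernel of rank at most $r$.}
Consider the row vector $\ell(z)=X(z,\mathbf w)X(\mathbf z,\mathbf w)^{-1}$. It
satisfies $|\ell(z)|\le e^{C\rho+4|z|}$. The difference
$X(z,w)-\ell(z)X(\mathbf z,w)$ is a minor of order $r+1$ divided by $\D(0)$. So it
is at most $e^{\rho-L^2\rho}$ in modulus for $|z|,|w|\le3R$. Use this a second
time for $X(z_a,w)=X(w,z_a)$. Since $L^2\rho\ge LR$, we find for large $L$ that
\[
|X(z,w)-\ell(z)X(\mathbf z,\mathbf z)\ell(w)^T|\le e^{-50R},\qquad|z|,|w|\le3R .
\]
Put $N=100R$. By Cauchy's estimates on $|z|=9R$, the Taylor polynomial
$\ell^\circ$ of $\ell$ of degree $N-1$ differs from $\ell$ by at most $e^{-70R}$ on
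$|z|\le3R$. Therefore $X^\circ(z,w)=\ell^\circ(z)X(\mathbf z,\mathbf z)\ell^\circ(w)^T$
has rank at most $r$, belongs to $\X$, and satisfies
\begin{equation}\label{Xcirc.eq}
|X(z,w)-X^\circ(z,w)|\le e^{-10R},\qquad|z|,|w|\le3R .
\end{equation}

\smallskip\noindent\textbf{Step 3: The data for Proposition \ref{vol.prop}.}
Here $n=R$. Put $A=e^{7\tau R}$ and $\eta=e^{-bR}$, so that $A\le\eta^{-c}$. For
$P\in Y$, let $\|P\|$ be the maximum of the $|P_j|$ on the closed
$\tau R$-neighbourhood of $[R,2R]$ in $\C$. Let $\K$ consist of those $P\in Y$ for
which there are entire functions $u_0,\ldots,u_{p-1}$ of type at most $2\pi$ with
\begin{gather*}
|u_j(x)|\le R(1+|x|)^{2\kappa}\ \text{on }\R,\qquad
|u_j|\le e^{-R}\ \text{on }\Gamma\cap RI,\\
|P_j(z)-u_j(z)|\le e^{-R}\ \text{for }|z|\le5R/2 .
\end{gather*}
Let $Y_0$ be defined by $P_j=0$ on $\Lambda\cap RI$ for $j<p$. By \eqref{Z.eq}, its
codimension is at most $(1-\epsilon)pn$ for large $R$. Hypothesis (a) follows from
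\eqref{PL.eq} and Lemma~\ref{band.lem}. By \eqref{Xcirc.eq} and Cauchy's
estimates, $\Phi X^\circ\in\K$, as one sees by taking
$u_j=\langle f^{(j)},f^{(j)}\rangle-\langle g^{(j)},g^{(j)}\rangle$.

For each $i$, let $y_{i,1},\ldots,y_{i,4m}$ be points of the grid
$e^{-4R}(\Z+\mathrm i\Z)$ that lie within $2R/J$ of every $k\in S_i$. Put
\[
\xi_k(X')=\big(X'(k,y_{i,a})\big)_{1\le a\le4m},\qquad k\in S_i .
\]
Lemma~\ref{diag.lem}, applied with $z_0=k$ and radius $\tau R$, gives
$|\xi_k(X')|\le R^Ce^{CR/(\tau J)}\|\Phi X'\|$ for $X'\in\X$. We fix $J$ so large
that this implies hypothesis (b).

\smallskip\noindent\textbf{Step 4: Reading off the coefficients.}
Fix $i$. Let $F$ be the real matrix whose rows are the vectors $c_k=f(k)$,
$k\in S_i$, and the vectors
\[
\Re f(\zeta)=\frac{f(\zeta)+f(\bar\zeta)}2,\qquad
\Im f(\zeta)=\frac{f(\zeta)-f(\bar\zeta)}{2\mathrm i},
\]
where $\zeta$ runs through the $2r$ points $x_i+z_a$ and $x_i+w_a$. Form $G$ from
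$g$ in the same way. Both have norm at most $B=R^Ce^{\pi\rho}$.

The entries of $FF^T-GG^T$ are bounded linear combinations of at most four values
of $X$. The same combinations of values of $X^\circ$ form a matrix of rank at most
$r$. So by \eqref{Xcirc.eq}, the singular values of $FF^T-GG^T$ satisfy
$\sigma_{r+1}\le CRe^{-10R}$. On the other hand, the matrix that defines
$\D(x_i)$ arises from $FF^T-GG^T$ by multiplication on both sides by matrices of
norm $\sqrt2$. Hence $|\D(x_i)|\le2^rB^{2r-2}\sigma_r$. By \eqref{D.eq} and
$\rho\le R/\sqrt L$, we can fix $L$ so large that
\[
B\le e^{\tau R},\qquad\sigma_r\ge e^{-\tau R},\qquad\rho\le R/(2J).
\]

Now apply Lemma~\ref{range.lem}. In the row of $k\in S_i$, each of the $2m$ chosen
columns is a combination of at most two values $X(k,y)$, with points $y$ that do
not depend on $k$. We obtain $\Theta_i$, a matrix $M_i$ with $\|M_i\|\le A$, and
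$4m$ points $y_a$ within $3R/(2J)$ of every $k\in S_i$, with $|\Im y_a|\le\rho$,
such that
\[
\big|\Theta_ic_k-M_i\big(X(k,y_a)\big)_{a\le4m}\big|\le e^{-2R},\qquad k\in S_i .
\]
Move the $y_a$ to the nearest grid points, and replace $X$ by $X^\circ$. This
changes the left-hand side by at most $AR^C(e^{\pi\rho-4R}+e^{-10R})\le e^{-2R}$.
So \eqref{fit.eq} holds with $X^\circ$.

Let $E_R$ consist of the vectors $(c_k)_{|k|\le2R}$ with
$|c_k|\le\kappa(1+|k|)^\kappa$ whose restriction to $S$ lies in the set $E$ of
Proposition~\ref{vol.prop} for some $p\le m$ and some choice of the grid points.
This set does not depend on $f$, $g$ or $R_0$, and
\[
\vol E_R\le R^{CR}e^{CJR}e^{-cbR^2}\le e^{-cbR^2/2}
\]
for large $R$. We have shown that the coefficients of $f$ lie in $E_R$ for some
$R\in[\alpha R_0,R_0]$. This proves the proposition.
\end{proof}

\section{Sharpness of the density}\label{sharp.sec}

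Let $\phi$ be $e^{-\lambda x^2}$ or $\sin(\pi x)/(\pi x)$, according to the case.
We identify $h\in\ell^2(\Z,\R^m)$ with the signal $\sum_kh_k\phi(\cdot-k)\in V$.

\begin{thm}\label{sharp.thm}
Let $\beta=1$, $m\ge1$ and $\varepsilon>0$. In both cases there are a set
$\Gamma\subset\Z$ with $D^-(\Gamma)>1-\varepsilon$, a signal $f_0\in V$ and a
number $\delta>0$ with the following property. For every $f=f_0+h$ with
$\|h\|_{\ell^2}<\delta$, there is $g\in V$ with $\Delta_\infty(f,g)=0$ that is not
of the form $Uf$ with $U\in O(m)$.
\end{thm}

Such a ball carries nondegenerate random signals, by the example after
Definition~\ref{nondeg.def}. So Theorem~\ref{main.thm}(i) is false if
$\beta^{-1}$ is replaced by any smaller constant.

\begin{proof}
Let $\mu_j(\xi)=\sum_l\phi^{(j)}(l)e^{-\mathrm il\xi}$. Take distinct frequencies
$\omega_1,\ldots,\omega_m\in(-\pi,\pi)$ that form a set symmetric about $0$. Take
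an orthonormal basis $u_1,\ldots,u_m$ of $\C^m$ with $u_{a'}=\bar u_a$ whenever
$\omega_{a'}=-\omega_a$. Let $f_0$ have the real coefficients
$c_k=\sum_ae^{\mathrm i\omega_ak}u_a$. In the bandlimited case we take
$f_0(x)=\sum_ae^{\mathrm i\omega_ax}u_a$. Then
$f_0^{(j)}(n)=\sum_a\mu_j(\omega_a)e^{\mathrm i\omega_an}u_a$ for $n\in\Z$, and
\[
\Psi(h)=\Big(|(f_0+h)^{(j)}(n)|^2-|f_0^{(j)}(n)|^2\Big)_{0\le j<m,\ n\in\Z}
\]
is a continuous quadratic map of $\ell^2(\Z,\R^m)$ into itself. Complexify its
derivative at $0$, and write $h_k=\sum_ae^{\mathrm i\omega_ak}\zeta_a(k)u_a$. The
derivative then acts on $(\zeta_a)$ as the Fourier multiplier $2M(\xi)$, where
\[
M(\xi)=\Big(\overline{\mu_j(\omega_a)}\,\mu_j(\xi+\omega_a)\Big)_{0\le j<m,\ 1\le a\le m}.
\]

We claim that for suitable frequencies, $M$ is continuous and invertible off a
finite subset $\Xi$ of $\R/2\pi\Z$.

In the bandlimited case, $\mu_j(\xi)=(\mathrm i\xi)^j$ on $(-\pi,\pi)$. So $M(\xi)$
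is a Vandermonde matrix whose nodes are piecewise affine in $\xi$, with the
distinct slopes $\omega_a$. The claim follows.

In the Gaussian case, the $\mu_j$ are entire and linearly independent, $\mu_j$ has
the parity of $j$, and $\mu_0>0$ on $\R$. The determinant $\det(\mu_j(\omega_a))$
splits into one determinant for even $j$ and one for odd $j$. Neither vanishes
identically as a function of the positive frequencies. For odd $m$, where $0$ is
one of the frequencies, this uses $\mu_0(0)\ne0$. So we can arrange that
$\det(\mu_j(\omega_a))\ne0$. Shifting the index of summation gives, for integers
$n\to\infty$,
\[
\mu_j(\omega+2\mathrm i\lambda n)
=e^{\lambda n^2-\mathrm in\omega}(-2\lambda n)^j\big(\mu_0(\omega)+O(1/n)\big).
\]
Hence $\det M(2\mathrm i\lambda n)\ne0$ for large $n$. The entire function $\det M$
is therefore not identically zero, and the claim follows.

Choose a prime $q>1/\varepsilon$ such that no two distinct points of $\Xi$ differ
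by a multiple of $2\pi/q$. Choose a neighbourhood $W$ of $\Xi$ that is disjoint
from its translates by $2\pi j/q$, $0<j<q$. Let $y\in\ell^2(\Z,\C^m)$ vanish on
$q\Z$. Then $\sum_{j=0}^{q-1}\hat y(\xi+2\pi j/q)=0$, and so
\[
\|\hat y\|_{L^2}\le q\,\|\hat y\|_{L^2(W^c)}\le C\|M^*\hat y\|_{L^2}.
\]
By duality, the derivative of $\Psi$ at $0$, followed by restriction to
$\Gamma_0=\Z\setminus q\Z$, maps onto $\ell^2(\Gamma_0,\R^m)$. By the implicit
function theorem, $h\mapsto\Psi(h)|_{\Gamma_0}$ is an open map on some ball
$\|h\|_{\ell^2}<\delta$.

For $h$ in this ball, we can therefore find $h'$ such that $\Psi(h')$ and
$\Psi(h)$ agree on $\Gamma=\Gamma_0\setminus\{1\}$ and differ at $n=1$. The signal
$g=f_0+h'$ has the required properties, and $D^-(\Gamma)=1-1/q$.
\end{proof}

\begin{remark}\label{every.rem}
Theorem~\ref{main.thm} does not extend to all signals. Let $v\in\R^m$ be nonzero
and let $0<\omega\le\pi$. The two bandlimited signals
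$(\cos\omega x\pm\sin\omega x)v$ have the same phaseless Hermite samples of all
orders on $\frac{\pi}{2\omega}\Z$, whose density can be as large as $2$. We also
note two things that are not proved here. We make no claim at the critical
density $D^-(\Gamma)=\beta^{-1}$, and Theorem~\ref{sharp.thm} concerns particular
sets below it, not all of them.
\end{remark}

\appendix

\section{Proof of Lemma \ref{diag.lem}}\label{diag.app}

By an affine change of variable, we may take $z_0=0$ and $\rho=1$. Assume
$X\ne0$, and let $B=\max_{j<p}\sup_{|z|\le1}|(\Phi X)_j(z)|$. Put
$G_{a,b}(z)=\partial_z^a\partial_w^bX(z,z)$. Then
\[
G_{a,b}=G_{b,a},\qquad G_{a,b}'=G_{a+1,b}+G_{a,b+1}.
\]
Consider the functions $G_{a,b}$ with $a+b=n\le2p-1$. The middle one is $G_{j,j}$
or $G_{j,j+1}=G_{j,j}'/2$, for some $j<p$. The sum of any two neighbours is the
derivative of a function with $a+b=n-1$. By induction, each of them is a fixed
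linear combination of derivatives of the $(\Phi X)_j$. Thus
\begin{equation}\label{jets.eq}
|G_{0,b}(z)|\le CB,\qquad|z|\le1/2,\ b<2p .
\end{equation}

Let $u_1,\ldots,u_r$, with $r\le2p$, be a basis of the span of the polynomials
$X(z,\cdot)$. Let $W_j$ be the Wronskian of $u_1,\ldots,u_j$, with $W_0=1$, and let
$a_j$ be the logarithmic derivative of $W_j/W_{j-1}$. By induction on $j$, the
operator $(\partial-a_j)\cdots(\partial-a_1)$ sends $y$ to
$W(u_1,\ldots,u_j,y)/W_j$. This is the Frobenius factorization. Put
\[
s(t)=1+\sum_\zeta|t-\zeta|^{-1},
\]
where $\zeta$ runs through the at most $r^2N$ zeros of $W_1\cdots W_r$, with
multiplicity. Then $|a_j^{(k)}|\le k!\,(s-1)^{k+1}$.

Fix $|z|\le1/2$ such that the segment $[z,z+h]$ contains none of these zeros. Put
$y_0=X(z,\cdot)$ and $y_j=y_{j-1}'-a_jy_{j-1}$, so that $y_r=0$. By
\eqref{jets.eq}, $|y_j(z)|\le CBs(z)^r$ for $j<r$. Gronwall's inequality for the
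system $y_{j-1}'=a_jy_{j-1}+y_j$, in the maximum norm, gives
\[
\log|X(z,z+h)|\le\log(CB)+r\log s(z)+|h|\int_0^1s(z+th)\,dt .
\]
Average this over the disc $|z|\le1/2$. The mean of $|z-\zeta|^{-1}$ is at most $4$
for every $\zeta$. So the mean of $s(\cdot+th)$ is at most $CN$, and by concavity
the mean of $\log s$ is at most $\log(CN)$. The left-hand side is subharmonic in
$z$, so its mean is at least $\log|X(0,h)|$. \qed

\section{Proof of Lemma \ref{range.lem}}\label{range.app}

Since $X$ has rank at most $2m$, we have $p\le m$. Let $\Pi$ be the orthogonal
projection onto the complement of $r$ eigenvectors of $X$ whose eigenvalues have
the largest moduli. Put $s=\sigma_{r+1}$ and $\delta=\sigma_{m-p+1}(\Pi F)\le B$.
We claim that
\begin{equation}\label{delta.eq}
\delta^4\le5B^4s/\sigma_r .
\end{equation}
If $\delta^2\le2s$, this follows from $s\sigma_r\le\|X\|^2\le B^4$.

Suppose that $\delta^2>2s$. Let the columns of $E$ be the first $m-p+1$ left
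singular vectors of $\Pi F$. They lie in the range of $\Pi$, so $\|XE\|\le s$. Put
\[
U=FF^TE,\qquad U'=GG^TE,\qquad H=E^TU,\qquad H'=E^TU'.
\]
Then $\|U-U'\|\le s$ and $\|H-H'\|\le s$. Also $H\succeq\delta^2I$, and hence
$H'\succeq\delta^2I/2$. The matrix $FF^T-UH^{-1}U^T$ has the form $F\Pi'F^T$, where
$\Pi'$ is a projection of rank $p-1$. The same is true of $GG^T-U'H'^{-1}U'^T$,
with $G$ in place of $F$. Since $r\ge2p-1$,
\[
\sigma_r\le\sigma_{2p-1}\le\|UH^{-1}U^T-U'H'^{-1}U'^T\|
\le\frac{3sB^2}{\delta^2}+\frac{2sB^4}{\delta^4}\le\frac{5sB^4}{\delta^4}.
\]
This proves \eqref{delta.eq}.

Let the rows of $\Theta$ be the last $p$ right singular vectors of $\Pi F$. Then
$\|\Pi F\Theta^T\|\le\delta$. Also $(I-\Pi)F\Theta^T=XT$ for a matrix $T$ with
$\|T\|\le B/\sigma_r$. Among the columns of $X$, choose a basis of its range with
maximal volume. By Cramer's rule, every column is a combination of these with
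coefficients at most $1$ in modulus. Hence $X=X_{\mathbf l}W$, where
$X_{\mathbf l}$ consists of $2m$ columns of $X$, possibly repeated, and
$\|W\|\le\sqrt{2mn}$. Take $M=(WT)^T$. The vectors to be estimated are then the
rows of $\Pi F\Theta^T$, and \eqref{delta.eq} completes the proof. \qed

\section{Proof of Proposition \ref{vol.prop}}\label{vol.app}

Put $d=pn$. The hypotheses give $n\ge1/c$ and $\eta\le n^{-1/c}$. So when $c$ is
small, any given constant is at most $\eta^{-c}$.

\smallskip\noindent\textbf{Step 1: Algebraic preliminaries.}
By Kutz's theorem \cite{Kutz}, $\X$ is irreducible and its coordinate ring
$\C[\X]$ is Cohen--Macaulay, of dimension
\[
\dim\X=\binom{N+1}2-\binom{N-2p+1}2\le2pN\le2Kd .
\]
The kernel of $\Phi$ contains $(z-w)^{2p}\mathcal S_{N-2p}$, so
$\dim Y\le\dim\X$. By Lemma~\ref{diag.lem}, $\Phi$ vanishes on $\X$ only at $0$.
Hence $\dim Y=\dim\X$, the map $\Phi:\X\to Y$ is finite, and its coordinates form
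a homogeneous system of parameters. By the Cohen--Macaulay property, $\C[\X]$ is
a free module over $\C[Y]$ with a homogeneous basis $e_1,\ldots,e_D$, see
\cite{BH}.

The rank $D$ is the number of points in a general fibre of $\Phi$. The map
$F\mapsto FF^T$ sends $\C^{N\times2p}$ onto $\X$. The preimage of a general fibre
has at least $D$ irreducible components, and it is defined by $\dim Y$ quadratic
equations. B\'ezout's inequality \cite[Example 12.3.1]{Fulton} gives
$D\le2^{2Kd}$.

\smallskip\noindent\textbf{Step 2: The set $\K$ is close to a small subspace.}
The image of $\K$ in $Y/Y_0$ spans a space of dimension $k_0\le(1-\epsilon)d$.
Choose $P_1,\ldots,P_{k_0}\in\K$ whose images have determinant at least half of
the supremum in modulus, and let $Y_1$ be their span. By Cramer's rule, for each
$P\in\K$ there are $|a_i|\le2$ with $P-\sum a_iP_i\in Y_0$. This difference lies in
$(1+2d)\K$. So (a) gives
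\begin{equation}\label{dist.eq}
\operatorname{dist}(P,Y_1)\le(1+2d)\eta,\qquad P\in\K .
\end{equation}

\smallskip\noindent\textbf{Step 3: Fixing the matrices.}
Choose the $\Theta_i$ and $M_i$ from nets of mesh $\eta/A^2$ in their ranges. This
replaces $\eta$ by $3\eta$ in \eqref{fit.eq}. It leaves at most
$(CA^3/\eta)^{CJ}\le\eta^{-Ccn}$ choices, with $C=C(m)$. Fix one choice, and let
$E'$ be the corresponding set of vectors $(c_k)$.

Put $\X'=\X\times\C^d$ and $Y'=Y\times\C^d$, with the norm
$\|(P,e)\|'=\|P\|/A+|e|_\infty$. Define
\[
\Phi'(X,e)=(\Phi X,e),\qquad
T(X,e)=\big(A^{-3}M_i\xi_k(X)\big)_{i\le J,\,k\in S_i}+e\in\C^d .
\]
By (b), $|Tx|_\infty\le\|\Phi'x\|'$ for $x\in\X'$.

For $(c_k)\in E'$, put $y=(A^{-3}\Theta_ic_k)_{i,k}\in[-1,1]^d$. By \eqref{fit.eq}
and \eqref{dist.eq}, there is $x_0\in\X'$ with
\begin{equation}\label{x0.eq}
y=Tx_0,\quad\Phi'x_0=l+v,\quad l\in Y_1\times\{0\},\quad\|l\|'\le2,\quad
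\|v\|'\le\eta',
\end{equation}
where $\eta'=(2m+4)\eta<1$.

\smallskip\noindent\textbf{Step 4: An auxiliary polynomial.}
Fix an integer $q$ with $q^\epsilon>16^{K+1}$. Choose linear coordinates $(a,b)$ on
$Y'$ such that $Y_1\times\{0\}=\{b=0\}$. There are $k_0$ coordinates $a$ and at
most $(2K+1)d$ coordinates $b$. Let $Q$ be a polynomial on $\C^d$ of degree less
than $q$ in each variable. By Step 1, on $\X'$ we have a unique expansion
\[
Q\circ T=\sum_{i\le D}\ \sum_{\mathbf j,\mathbf k}
\gamma_{i,\mathbf j,\mathbf k}\,e_i\,(a\circ\Phi')^{\mathbf j}(b\circ\Phi')^{\mathbf k},
\qquad|\mathbf j|+|\mathbf k|\le qd .
\]
The requirement that $\gamma_{i,\mathbf j,\mathbf k}=0$ whenever $|\mathbf k|<d$
imposes at most
\[
D\binom{qd+k_0}{k_0}2^{(2K+2)d}
\le2^{2Kd}\,4^dq^{k_0}\,2^{(2K+2)d}
\le\big(16^{K+1}q^{1-\epsilon}\big)^d<q^d
\]
linear conditions on the $q^d$ coefficients of $Q$. So there is a solution $Q$
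whose largest coefficient has modulus $1$.

\smallskip\noindent\textbf{Step 5: The Schwarz lemma.}
With $x_0,l,v$ as in \eqref{x0.eq}, consider
\[
\mathcal C=\{(x,\zeta)\in\X'\times\C:\ \Phi'x=l+\zeta v\}.
\]
This set is defined by $\dim\X'$ equations, so all its components have positive
dimension. The projection $\zeta:\mathcal C\to\C$ is proper with finite fibres,
because $\Phi'$ is finite. Thus $\mathcal C$ is an algebraic curve, and the maximum
principle holds on its part over any closed disc.

On $\mathcal C$ we have $b\circ\Phi'=\zeta\,b(v)$. Hence
$Q(Tx)=\zeta^dH(x,\zeta)$ for a polynomial $H$. Where $|\zeta|=1/\eta'$, we have
$|Tx|_\infty\le\|l+\zeta v\|'\le3$, and so $|Q(Tx)|\le3^{qd}$. Since
$(x_0,1)\in\mathcal C$,
\begin{equation}\label{small.eq}
|Q(y)|=|H(x_0,1)|\le(3^q\eta')^d .
\end{equation}

\smallskip\noindent\textbf{Step 6: The sublevel set.}
Let $u$ be a polynomial in one variable of degree less than $q$, and let $\mu>0$
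be the largest modulus of its coefficients. Its Mahler measure is at least
$2^{-q}\mu$, so
\[
|u(t)|\ge2^{-q}\mu\prod_{u(\zeta)=0}\frac{|t-\zeta|}{\max(1,|\zeta|)} .
\]
The power $-1/2$ of each factor has integral at most $4\sqrt2$ over $[-1,1]$. By
H\"older's inequality, $\int_{-1}^1|u|^{-1/(2q)}\le8\mu^{-1/(2q)}$. Applying this
to one variable at a time gives $\int_{[-1,1]^d}|Q|^{-1/(2q)}\le8^d$. So the points
$y\in[-1,1]^d$ that satisfy \eqref{small.eq} form a set of volume at most
$(16\,\eta'^{1/(2q)})^d$.

Complete each $\Theta_i$ to an orthogonal matrix. The remaining $(m-p)n$
coordinates of $(c_k)$ lie in $[-A,A]$. Therefore
\[
\vol E'\le(2A^3)^{mn}\big(16\,\eta'^{1/(2q)}\big)^d\le\eta^{n/(2q)-Ccn}.
\]
Summing over the choices in Step 3 gives $\vol E\le\eta^{n/(2q)-Ccn}$, with
$C=C(m)$. This is at most $\eta^{cn}$ when $c$ is small in terms of $m$ and $q$.
\qed

\begin{thebibliography}{99}

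\bibitem{AG01} A. Aldroubi and K. Gr\"ochenig, Nonuniform sampling and
reconstruction in shift-invariant spaces, \emph{SIAM Rev.} 43 (2001), 585--620.

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, On signal reconstruction
without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{Beurling} A. Beurling, Balayage of Fourier--Stieltjes transforms, in
\emph{The Collected Works of Arne Beurling}, Vol. 2, Birkh\"auser, 1989.

\bibitem{BH} W. Bruns and J. Herzog, \emph{Cohen--Macaulay Rings}, revised ed.,
Cambridge University Press, 1998.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, Phase retrieval in
infinite-dimensional Hilbert spaces, \emph{Trans. Amer. Math. Soc. Ser. B} 3
(2016), 63--76.

\bibitem{CC} Y. Chen and C. Cheng, Conjugate phase retrieval in shift-invariant
spaces generated by a Gaussian, arXiv:2412.03807.

\bibitem{CCS} Y. Chen, C. Cheng and Q. Sun, Phase retrieval of complex and
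vector-valued functions, \emph{J. Funct. Anal.} 283 (2022); arXiv:1909.02078.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic
characterization of injectivity in phase retrieval, \emph{Appl. Comput. Harmon.
Anal.} 38 (2015), 346--356.

\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr and M. A. Taylor, Phase
retrieval from a uniformly discrete point set, arXiv:2609.28341.

\bibitem{Fulton} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in
approximation by low-rank matrices, \emph{Contemp. Math.} 280 (2001), 47--51.

\bibitem{Gro20} K. Gr\"ochenig, Phase-retrieval in shift-invariant spaces with
Gaussian generator, \emph{J. Fourier Anal. Appl.} 26 (2020), Paper No. 52.

\bibitem{GRS18} K. Gr\"ochenig, J. L. Romero and J. St\"ockler, Sampling theorems
for shift-invariant spaces, Gabor frames, and totally positive functions,
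\emph{Invent. Math.} 211 (2018), 1119--1148.

\bibitem{HRWX} M. Huang, Y. Rong, Y. Wang and Z. Xu, Almost everywhere generalized
phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 16--33.

\bibitem{Kutz} R. E. Kutz, Cohen--Macaulay rings and ideal theory in rings of
invariants of algebraic groups, \emph{Trans. Amer. Math. Soc.} 194 (1974),
115--129.

\bibitem{LLW} C.-K. Lai, F. Littmann and E. S. Weber, Conjugate phase retrieval in
Paley--Wiener space, \emph{J. Fourier Anal. Appl.} 27 (2021); arXiv:1910.12975.

\bibitem{Lang} S. Lang, \emph{Introduction to Transcendental Numbers},
Addison-Wesley, 1966.

\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, American
Mathematical Society, 1996.

\bibitem{LS} Y. Li and W. Sun, Random phaseless sampling for causal signals in
shift-invariant spaces: a zero distribution perspective, arXiv:1908.05423.

\bibitem{McDonald} J. N. McDonald, Phase retrieval and magnitude retrieval of
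entire functions, \emph{J. Fourier Anal. Appl.} 10 (2004), 259--267.

\bibitem{PYB} V. Pohl, F. Yang and H. Boche, Phaseless signal recovery in infinite
dimensional spaces using structured modulations, \emph{J. Fourier Anal. Appl.} 20
(2014), 1212--1233.

\bibitem{Romero} J. L. Romero, Sign retrieval in shift-invariant spaces with
totally positive generator, \emph{J. Fourier Anal. Appl.} 27 (2021);
arXiv:2005.08678.

\bibitem{Thakur} G. Thakur, Reconstruction of bandlimited functions from unsigned
samples, \emph{J. Fourier Anal. Appl.} 17 (2011), 720--732.

\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere
complex phase retrieval, arXiv:2608.15003.

\end{thebibliography}

\end{document}
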